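# Rounded-Residual Decomposition for Linear-Time Low-Rank Approximation at Growing Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized algorithms that approach the accuracy of the singular value decomposition (SVD) in the spectral norm multiply the data by logarithmically many blocks of vectors. We show that for a dense $m\times n$ matrix, all of these products together need cost no more than a constant times reading the matrix. The proposed rounded-residual SVD (RR-SVD) returns a rank-$k$ approximation within a factor $1+\varepsilon$ of optimal in the spectral and Frobenius norms, together with the leading singular values. It reads the data twice and needs no spectral gap. For fixed $\varepsilon$, it uses an optimal $O(mn)$ word operations for every $k\le n^{1/(\log\log n)^2}$, and $O(mn(\log\log n)^2)$ operations for $k$ up to a power of $n$. When the $k$-th singular value is followed by a constant relative gap, a variant computes the truncated SVD to working precision in $O(mn\log(k\log n))$ operations.

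**Index Terms:** Low-rank approximation, randomized algorithms, block Krylov methods, quantization, rectangular matrix multiplication.

## I. Introduction

The truncated SVD is the standard by which low-rank approximations are judged. It is optimal in both the spectral and the Frobenius norm, and it gives the leading singular values. The spectral norm matters most for noisy data, where an approximation can miss the signal entirely and still have nearly optimal Frobenius error.

Kaloorazi and de Lamare [1] proposed the subspace-orbit randomized SVD (SOR-SVD) to obtain such accuracy for large dense matrices, with a few passes and $O(mnk)$ operations. Their error bounds contain a factor that grows like $\sqrt n$. Removing it takes a number of power steps of order $\log n$, even when there is a constant gap. Each step multiplies the entire matrix by at least $k$ vectors. Thus the cost exceeds the size of the input by two factors, one due to the number of steps and one due to the rank. This paper removes both.

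*Contributions*

1. For fixed $\varepsilon$, RR-SVD attains the accuracy of the SVD within a factor $1+\varepsilon$ in time
$$O\Big(mn+mn\,\frac{(\log\log n)^2\log k}{\log n}\Big),\qquad k\le n^c,$$
where $c>0$ is an absolute constant (Theorem 2). The time is linear, with a constant independent of $k$, up to rank $n^{1/(\log\log n)^2}$.

2. For matrices of numerical rank $k$ with a constant relative gap, we compute the truncated SVD to any inverse polynomial accuracy in time $O(mn\log(k\log n))$ (Theorem 3).

Both results rest on a surrogate of the data that can be multiplied by a *whole block* of vectors in about $mn/\log n$ operations (Theorem 1). For bounded rank, rounding and table lookup would suffice. The difficulty is to keep the cost from growing with the rank, both in applying the surrogate and in building it.

*Notation*

We write $\sigma_j=\sigma_j(A)$ for the singular values in decreasing order, $A_k$ for the rank-$k$ truncated SVD, $\dagger$ for the pseudo-inverse, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Logarithms are binary unless marked. *Random rounding* to a grid chooses one of the two neighboring grid points so that the error has mean zero.

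Section II gives the model and earlier work. Section III describes the algorithms, Section IV analyzes them, and Section V concludes. Two proofs are in the appendices.

## II. Mathematical Model and Prior Works

Fix a constant $a\ge1$. The input is an integer matrix $A$ of size $m\times n$, with $n\le m\le n^a$ and $|A_{ij}|\le n^a$. This covers fixed-point data after scaling. The output precision is $u=n^{-a}$. Implied constants may depend on $a$, and $n$ is assumed sufficiently large.

We use the standard random-access machine with words of $\Theta(\log n)$ bits. Integer arithmetic, Boolean operations, shifts, memory accesses and random words have unit cost. A number is *short* if it is a dyadic rational with $O(\log n)$ bits.

Consider a matrix with at most $m$ rows and $r$ columns whose entries occupy $r$ words. Exact elimination takes time $mr^{O(1)}$. So do orthonormalization and the SVD, to backward error $n^{-O(1)}$. We call these *small computations*. They occur below only with $r\le n^{O(c)}$, and we choose $c$ so that their total cost is $O(m\sqrt n)$.

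Randomized subspace iteration is analyzed in [2], [3]. Structured sketches take $O(mn\log k)$ operations [4], and sparse sketches take $O(mn)$ operations plus lower-order terms [5]. Their spectral error, however, can exceed $\sigma_{k+1}$ by a power of $n$. Block Krylov iteration [6] attains $(1+\varepsilon)\sigma_{k+1}$ with leading cost $O(mnk\varepsilon^{-1/2}\log n)$.

The logarithm is necessary for algorithms restricted to matrix-vector products, even when $k=1$ [7], [8]; see also [9]. Fast rectangular matrix multiplication [10] reduces the dependence on $k$, as exploited by Kacham and Woodruff [11]. Each iteration still costs at least $mn$, so the total remains at least of order $mn\log n$.

We use several existing ideas:

- Achlioptas and McSherry [12] introduced random quantization for low-rank approximation.
- Multiplication by table lookup is the Four Russians, or mailman, method [13], [14].
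- Proposition 1 is Schönhage's identity [15] in the tensor form of Alman and Vassilevska Williams [16]. Sorting its products by order, and treating the rare high orders separately, also follows their approach.
- Evaluating a fixed map on many inputs for the price of one goes back to Uhlig [17].
- Appendix B uses a peeling decoder of the kind in [18].
- The schedule of precisions in Algorithm 2 resembles on-line multiplication [19] and the multigrid W-cycle.

The main new steps are as follows. We show that the encoding of [16] nearly preserves the number of bits of a quantized matrix, so its saving combines with that of table lookup. We quantize a low-rank residual without forming it to full precision. Finally, we refine singular subspaces while rarely reading the less significant bits of the data.

## III. Rounded-Residual Singular Value Decomposition

### A. The First Pass

Let $\ell\ge k$ be the sample size. A *sparse sign matrix* has one entry $\pm1$ in each column, with independent uniform signs and positions. Draw such matrices $\Psi_1\in\mathbb R^{w\times n}$ and $\Psi_2\in\mathbb R^{O(w^2)\times m}$, where $w=O(\ell^2)$. Also draw an $n\times400$ matrix $G$ of independent signs.

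One pass of cost $O(mn)$ gives $A\Psi_1^T$, $\Psi_2A$ and $AG$. These determine the two-sided approximation
$$A^\circ=A\Psi_1^T(\Psi_2A\Psi_1^T)^\dagger\Psi_2A .$$
Factor $A^\circ$ with an orthonormal right factor. Round the factors to short matrices $X,Y$, with at most $w$ columns, such that $\|A^\circ-XY^T\|_F\le u$. The residual
$$R=A-XY^T$$
is kept implicit. Let $\tau$ be the least power of two with $mn\tau^2\ge\|RG\|_F^2/200+u^2$. Everything after the pass is a small computation.

### B. Tiles

Let $L=\lfloor\frac1{20}\log_{10}n\rfloor$, let $1\le h\le L/19$ be an integer, and put $D=4^h$. A *pattern* is a string of length $L$ over $\{1,2,3\}^2\cup\{*\}$ with at most $h$ stars. Its *order* is $h$ minus its number of stars. There are $W_d=\binom L{h-d}9^{L-h+d}$ patterns of order $d$. Comparing consecutive terms gives
$$W_d\le\rho^dW_0,\qquad \rho=\frac{9h}{L-h}\le\frac12. \tag{1}$$
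Write $\lambda\preceq\omega$ if $\lambda$ agrees with $\omega$ wherever $\omega$ has no star.

A *tile* is an $N_1\times N_2$ matrix, where $N_1=\binom Lh3^{L-h}$ and $N_2=3^{L-h}$. Its $W_0\le n^{1/20}$ entries are indexed by the patterns of order zero. The star positions and the first components of the other letters give the row. The second components give the column.

**Proposition 1** ([15], [16]). *There are explicit integer matrices $\alpha_\lambda,\beta_\lambda$, with entries of magnitude at most $2^L$, such that for all $X\in\mathbb R^{N_1\times D}$ and $Y\in\mathbb R^{N_2\times D}$,*
$$(XY^T)_\omega=\sum_{\lambda\preceq\omega}\langle\alpha_\lambda,X\rangle\langle\beta_\lambda,Y\rangle. \tag{2}$$

Let $Z$ be the matrix of this summation, so $Z_{\omega\lambda}=1$ if $\lambda\preceq\omega$ and $Z_{\omega\lambda}=0$ otherwise. Let $T$ be the least power of two with $T\ge2L^{\lceil\log L\rceil}$. Then
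$$\log T=\Theta((\log\log n)^2).$$
In particular, $T=n^{o(1)}$, and $T$ exceeds every fixed power of $\log n$.

**Proposition 2.** *There is a factorization $Z=Z_1Z_2$ with inner dimension $O(W_0)$ such that:*

1. *$Z_2$ and $Z_2^T$ can be applied with $O(W_0)$ additions;*
2. *$Z_1$ and $Z_1^T$ can be applied with $O(hW_0)$ additions;*
3. *$Z_1$ is a zero-one matrix with at most $T$ ones in each row and column.*

Both propositions are proved in Appendix A.

### C. The Surrogate and the Algorithms

Let $D\ge w$, let $\delta\le1$ be a power of two with $\delta\ge n^{-O(1)}$, and set $\Delta=\delta\tau$. Pad with zeros so that $A$ splits into tiles $A_{IJ}$, and $X,Y$ split into matching row blocks $X_I,Y_J$ with $D$ columns. This at most doubles $m$ and $n$.

For each tile, let $f_{IJ}$ have entries $\langle\alpha_\lambda,X_I/\Delta\rangle\langle\beta_\lambda,Y_J\rangle$. Call the entries of $Z_2f_{IJ}$ its *terms*. Round all terms randomly and independently to multiples of $T^{-2}$, obtaining $t_{IJ}$, and define
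$$R'_{IJ}=A_{IJ}/\Delta-Z_1t_{IJ}. \tag{3}$$
Then round the entries of $R'$ randomly and independently to integers, obtaining $C$. With the padding removed, the *surrogate* is
$$\widetilde A=XY^T+\Delta C. \tag{4}$$
Evaluating (3) directly would cost $O(mnh)$. Section IV-C gives a faster way.

**Algorithm 1: RR-SVD**

*Input:* $A$, integers $k\le\ell$, and $\varepsilon$. *Output:* A rank-$k$ approximation.

1. Compute $X,Y,\tau$ in the first pass.
2. Build $\widetilde A$ with $\delta=\Theta(\varepsilon)$ in the second pass. Write $H=\widetilde A^T\widetilde A$.
3. Draw an $n\times\ell$ matrix $\Omega$ with independent entries uniform on $\{1,\dots,100\ell\}$.
4. Compute $[\Omega,H\Omega,\dots,H^q\Omega]$ exactly, with $q=\Theta(\varepsilon^{-1/2}\log n)$.
5. Compute the $k$ leading Ritz vectors $\hat V$ of $H$ in its range.
6. Return $\hat A=(\widetilde A\hat V)\hat V^T$ in factored form.

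The variant for working precision uses surrogates $\widetilde A_0,\dots,\widetilde A_S$, where $\widetilde A_s$ is built with $\log(1/\delta)=\Theta(2^s)$. It maintains a pair $\Pi=(P,Q)$ of rank-$k$ orthogonal projectors, represented by short bases $U,V$ of their ranges.

**Algorithm 2: Refine$(s,F,\Pi)$**

*Input:* A level $s$, a low-rank matrix $F$, and a pair $\Pi$. *Output:* Improved dominant singular projectors of $B=\widetilde A_s+F$.

1. If $s=0$, repeat the following a fixed number of times: replace $U$ by a rounded orthonormal basis of $BV$, and then $V$ by one of $B^TU$.
2. If $s\ge1$, put $E=\widetilde A_s-\widetilde A_{s-1}$ and do the following twice:
$$\Pi\leftarrow\text{Refine}\big(s-1,\;F+PE+(I-P)EQ,\;\Pi\big).$$
3. Return $\Pi$.

Step 2 accesses $E$ only through $E^TU$ and $EV$. The matrix $F$ is stored exactly, as a sum of at most $2S$ factored matrices of rank at most $k$.

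## IV. Analysis of RR-SVD

### A. Deterministic Error Bounds

The first lemma is a version of the analysis in [6], using the reverse Eckart–Young argument of [3].

**Lemma 1.** *Let $V_\ell$ hold $\ell$ leading right singular vectors of $B$, and suppose $\|\Omega\|_2\|(V_\ell^T\Omega)^{-1}\|_2\le\nu$. Let $0<\varepsilon\le1/2$, and choose $q$ so that*
$$g:=\tfrac12(1+\sqrt\varepsilon)^{q-1}\ge\nu\sqrt{\ell/\varepsilon}.$$
*Let $\hat B$ result from steps 4–6 of Algorithm 1, applied to $B$ in exact arithmetic. Then, for $j\le k$,*
$$\|B-\hat B\|_2\le\sigma_{k+1}(B)+\varepsilon\sigma_{\ell+1}(B),\qquad 0\le\sigma_j(B)-\sigma_j(\hat B)\le3\varepsilon\sigma_{\ell+1}(B).$$
*If $\ell\ge2k$, then also $\|B-\hat B\|_F\le(1+2\varepsilon)\|B-B_k\|_F$.*

*Proof.* Let $(\mu_j,v_j)$ be the eigenpairs of $H=B^TB$, and put $\mu=\mu_{\ell+1}$. Let $P$ project onto the Krylov space. The Ritz values are $\theta_j=\sigma_j(BP)^2\le\mu_j$.

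For $i\le\ell$, put $x_i=\Omega(V_\ell^T\Omega)^{-1}e_i$. Then $x_i-v_i$ is orthogonal to $V_\ell$ and has norm at most $\nu$. If $\mu=0$, the vectors $Hx_i=\mu_iv_i$ span the row space of $B$, and there is no excess error. So assume $\mu>0$, and let $r\le\ell$ count the eigenvalues that are at least $(1+\varepsilon)\mu$.

Let $\mathcal T_q$ denote the Chebyshev polynomial. The polynomial $p(x)=x\mathcal T_{q-1}(x/\mu)$ is bounded by $\mu$ on $[0,\mu]$, and $p(\mu_i)\ge g\mu_i$ for $i\le r$. Comparing $v_i$ with $p(H)x_i/p(\mu_i)$ gives
$$\mu_i\|(I-P)v_i\|^2\le\mu\nu^2/g^2\le\varepsilon\mu/\ell .$$
Hence, for $t\le r$,
$$\sum_{j\le t}\theta_j\ge\sum_{j\le t}\mu_j\|Pv_j\|^2\ge\sum_{j\le t}\mu_j-\varepsilon\mu. \tag{5}$$

Next put $\mu'=\mu/(1+\varepsilon)$, and consider $\mathcal T_q(H/\mu')\Omega z$ for $z\ne0$. Its component in the range of $V_\ell$ has norm at least $g\|\Omega z\|/\nu$. Its component on eigenvalues at most $\mu'$ has norm at most $\|\Omega z\|$. These vectors form an $\ell$-dimensional space, so
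$$\theta_\ell\ge\mu'(1-\nu^2/g^2)\ge(1-2\varepsilon)\mu .$$
Together with (5), this yields $\mu_j-\theta_j\le3\varepsilon\mu$ for all $j\le\ell$. The singular value bound follows because $\mu_j\ge\mu$. The Frobenius bound follows from
$$\|B-\hat B\|_F^2=\|B-B_k\|_F^2+\sum_{j\le k}(\mu_j-\theta_j),$$
since $k\mu\le\|B-B_k\|_F^2$ when $\ell\ge2k$.

Finally, let $t=\min(r,k)$ and $N=B(I-\hat V_t\hat V_t^T)$. By (5), $\|N\|_F^2\le\sum_{j>t}\mu_j+\varepsilon\mu$. Weyl's inequality gives $\sigma_i(N)^2\ge\mu_{i+t}$. Subtracting these inequalities for $i\ge2$, we obtain
$$\|B-\hat B\|_2^2\le\|N\|_2^2\le\mu_{t+1}+\varepsilon\mu\le\mu_{k+1}+2\varepsilon\mu .$$
Take square roots and use $\mu_{k+1}\ge\mu$. ∎

**Remark 1.** The proof uses only that $\hat V$ is orthonormal and that $\hat V^TH\hat V=\operatorname{diag}(\theta_1,\dots,\theta_k)$. An error $\zeta$ in this equation changes the squared bounds by $O(k\zeta)$. Thus step 5 and the rounding of the output are small computations whose effect on all three bounds can be made less than $u/2$.

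We turn to Algorithm 2, and assume
$$\sigma_{k+1}\le(1-\gamma)\sigma_k,\qquad \sigma_k\ge u, \tag{6}$$
for a fixed $\gamma\in(0,1)$. Let $\Pi(B)$ be the pair of dominant rank-$k$ singular projectors of $B$, and put
$$d(\Pi,\Pi')=\max\{\|P-P'\|_2,\|Q-Q'\|_2\}.$$
If $U_k,V_k$ are the dominant singular vectors of $B$, Wedin's theorem [20] states that
$$d(\Pi(B),\Pi(B-N))\le\frac{\max\{\|NV_k\|_2,\|N^TU_k\|_2\}}{\sigma_k(B)-\sigma_{k+1}(B-N)} \tag{7}$$
whenever the denominator is positive.

Call $B$ *admissible* if $\|B-A\|_2\le\gamma\sigma_k/8$. For two admissible matrices, the denominator in (7) is at least $3\gamma\sigma_k/4$. Put
$$\kappa_s=\tfrac19\,16^{-2^s},\qquad\text{so that}\quad\kappa_s=9\kappa_{s-1}^2\quad\text{and}\quad\sum_s\kappa_s<\tfrac1{100}.$$

**Lemma 2.** *Suppose that $\|\widetilde A_s-A\|_2\le\gamma\kappa_s\sigma_k/4$ for all $s\le S$, and that $d(\Pi,\Pi(\widetilde A_S))\le1/4$. Let $\zeta$ be any fixed negative power of $n$. With $O(1/\gamma)$ repetitions in step 1 and short bases, Refine$(S,0,\Pi)$ returns a pair within $\kappa_S+2\zeta$ of $\Pi(\widetilde A_S)$.*

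*Proof.* At level $s$ we have $\|E\|_2\le\gamma\kappa_{s-1}\sigma_k/2$, and $F$ changes by at most $2\|E\|_2$. So $\|F\|_2\le\gamma\sigma_k/100$ in every call, and every target $B$ is admissible.

We show by induction that a call at level $s$ with initial error
$$\eta=d(\Pi,\Pi(B))\le\tfrac12\prod_{j<s}(1+\kappa_j)^{-1}$$
ends with error at most $\kappa_s\eta+\zeta_s$, where $\zeta_s=\zeta\prod_{j<s}(1+3\kappa_j)\le2\zeta$. The permitted initial error always exceeds $1/4$.

At level zero, each multiplication reduces the tangent of the largest principal angle by the factor $\sigma_{k+1}(B)/\sigma_k(B)\le1-3\gamma/4$. The initial tangent is at most $2\eta$. Rounding the bases finely enough contributes at most $\zeta$ in total. This proves the base case.

At level $s\ge1$, the target of a recursive call is
$$B'=B-(I-P)E(I-Q).$$
The numerator in (7) is at most $\|E\|_2\eta$, so $d(\Pi(B),\Pi(B'))\le\kappa_{s-1}\eta$. The recursive call therefore starts with error at most $(1+\kappa_{s-1})\eta$, as permitted. It ends within
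$$\kappa_{s-1}(1+\kappa_{s-1})\eta+\zeta_{s-1}+\kappa_{s-1}\eta\le3\kappa_{s-1}\eta+\zeta_{s-1}$$
of $\Pi(B)$. This is less than $1/4$, so the same estimate applies to the second call. The final error is at most
$$9\kappa_{s-1}^2\eta+(1+3\kappa_{s-1})\zeta_{s-1}=\kappa_s\eta+\zeta_s.\qquad∎$$

### B. Probabilistic Error Bounds

**Proposition 3.** *With probability at least $0.96$, the first pass produces short $X,Y,\tau$ with*
$$\|R\|_F\le\tau\sqrt{mn}=O(\|A-A_\ell\|_F+u). \tag{8}$$

*Proof.* We use the following result of [5], [21]. Let $F$ and $B$ be fixed, with $\operatorname{rank}F\le r$, and let $\Psi$ be a sparse sign matrix with a sufficiently large multiple of $r^2$ rows. With probability at least $0.99$,
$$\|F(\Psi F)^\dagger\Psi B-B\|_F\le2\min_W\|FW-B\|_F .$$
Apply this to $(F,B)=(A_\ell^T,A^T)$ and then to $(A\Psi_1^T,A)$. It gives $\|A-A^\circ\|_F\le4\|A-A_\ell\|_F$. In particular $\|A^\circ\|_F\le5\|A\|_F$, so short factors suffice.

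The variable $\|RG\|_F^2/400$ has mean $\|R\|_F^2$ and variance at most $\|R\|_F^4/200$. By Chebyshev's inequality, it lies between one half and three halves of its mean with probability at least $0.98$. ∎

From now on we condition on (8).

**Proposition 4.** *We always have $|R'_{ij}-R_{ij}/\Delta|\le1/T$ and $\|C\|_F\le3\sqrt{mn}/\delta$. With probability $1-O(1/n)$,*
$$\|A-\widetilde A\|_2=O\Big(\delta\,\frac{\|A-A_\ell\|_F+u}{\sqrt n}\Big). \tag{9}$$

*Proof.* By (2), the matrix $R'$ would equal $R/\Delta$ without rounding. Each entry involves at most $T$ terms, each rounded by at most $T^{-2}$. This gives the first bound. The second follows from $|C_{ij}-R_{ij}/\Delta|\le2$ and (8).

Write $R'-R/\Delta=\sum_i\xi_iK_i$, with one summand for each term. The $\xi_i$ are independent and centered, with $|\xi_i|\le T^{-2}$. Each $K_i$ is a zero-one matrix with at most $T$ ones. Hence $K_iK_i^T$ is at most $T$ times the coordinate projector onto the rows that $K_i$ touches.

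Each row is touched by at most $nT$ terms, so $\|\sum_iK_iK_i^T\|_2\le nT^2$. Likewise, $\|\sum_iK_i^TK_i\|_2\le mT^2$. The sum therefore has matrix variance $v=O(m/T^2)$, and its summands have norm at most one. The matrix Bernstein inequality [22] gives
$$\mathbb P\{\|R'-R/\Delta\|_2\ge\sqrt m\}\le(m+n)\exp\Big(-\frac{m/2}{v+\sqrt m/3}\Big)\le\frac1n .$$

Given $R'$, the entries of $C-R'$ are independent, centered and bounded by one. Such a matrix has norm $O(\sqrt m)$ with probability at least $1-2e^{-m}$ [23, Theorem 4.4.5]. Thus $\|A-\widetilde A\|_2=O(\Delta\sqrt m)$, and (8) gives (9). ∎

**Proposition 5.** *For a fixed $V_\ell$, the matrix $\Omega$ of Algorithm 1 satisfies the hypothesis of Lemma 1 with $\nu=300n\ell^2$, with probability at least $0.99$.*

*Proof.* Fix all columns of $\Omega$ except the $i$-th. Choose a unit vector $z$ orthogonal to the other columns of $V_\ell^T\Omega$. Some coordinate of $V_\ell z$ has magnitude at least $n^{-1/2}$. Given the remaining entries, at most one value of the corresponding entry of $\Omega e_i$ makes $|z^TV_\ell^T\Omega e_i|\le1/(3\sqrt n)$.

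By a union bound, with probability at least $0.99$ every column of $V_\ell^T\Omega$ is at least this far from the span of the others. Then $\|(V_\ell^T\Omega)^{-1}\|_F\le3\sqrt{n\ell}$, while $\|\Omega\|_2\le100\ell\sqrt{n\ell}$. ∎

### C. Computational Complexity

We first need table lookup at a cost governed by the total length of the entries, since a few entries may be long.

**Lemma 3.** *Let $\Gamma$ be an $m'\times n'$ matrix of short integers, and put $\operatorname{bits}(\Gamma)=\sum_{i,j}\log(2+|\Gamma_{ij}|)$. After preprocessing in time $O(m'n'+\sqrt n)$, either $\Gamma$ or $\Gamma^T$ can be applied exactly to a short vector in time*
$$O\big(\operatorname{bits}(\Gamma)/\log n+m'+n'n^{1/4}\log n\big).$$

*Proof.* Use a prefix code that gives an integer $z$ a codeword of length $\Theta(\log(2+|z|))$. There are $O(\operatorname{bits}(\Gamma)/\log n)$ entries with codewords longer than $\frac18\log n$. Handle them individually and replace them by zero. The other codewords can be read from a precomputed table.

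Cut each row greedily into phrases of whole codewords, each of at most $\frac14\log n$ bits. Every phrase except the last in its row has at least $\frac18\log n$ bits. So there are $O(\operatorname{bits}(\Gamma)/\log n+m')$ phrases. A phrase is specified by its first column and its bit string, which leaves $O(n'n^{1/4})$ possibilities.

To compute $\Gamma x$, tabulate the inner product of every possible phrase with $x$, and add the table entries for each row. To compute $\Gamma^Ty$, keep a counter for every possible phrase, add $y_i$ to the counters of the phrases in row $i$, and then expand each counter once. ∎

For each pattern $\lambda$, define a matrix with one entry per tile:
$$(\Gamma_\lambda)_{IJ}=(Z^TC_{IJ})_\lambda ,$$
where the tile is read as a vector. The next lemma shows that these matrices are not much longer than $C$, and that one vector product with each of them yields $D$ vector products with $C$.

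**Lemma 4.** *Given the matrices $\Gamma_\lambda$, preprocessed as in Lemma 3, either $\widetilde A$ or $\widetilde A^T$ can be applied exactly to $D$ short vectors in total time*
$$O\Big(\frac{mn}{\log n}\Big[\log\frac2\delta+\frac{h\log\log n}{\log n}\Big]\Big). \tag{10}$$

*Proof.* Let $V$ have $D$ columns and row blocks $V_J$. For every $N_1\times D$ matrix $U$, identity (2) gives
$$\langle C_{IJ}V_J,U\rangle=\langle C_{IJ},UV_J^T\rangle=\sum_\lambda(\Gamma_\lambda)_{IJ}\langle\alpha_\lambda,U\rangle\langle\beta_\lambda,V_J\rangle .$$
Therefore
$$(CV)_I=\sum_\lambda(\Gamma_\lambda y_\lambda)_I\,\alpha_\lambda,\qquad (y_\lambda)_J=\langle\beta_\lambda,V_J\rangle .$$
Exchanging $\alpha$ and $\beta$ gives the corresponding formula for $C^T$.

A pattern of order $d$ lies below $\binom{L-h+d}{d}\le L^d$ patterns of order zero. Every pattern of order zero lies above the same number of patterns of order $d$. By double counting, the mean of $|(\Gamma_\lambda)_{IJ}|$ over all tiles and all $\lambda$ of order $d$ is at most $L^d$ times the mean of $|C_{ij}|$. By Proposition 4, it is at most $3L^d/\delta$. Jensen's inequality and (1) now give
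$$\sum_\lambda\operatorname{bits}(\Gamma_\lambda)\le mn\sum_{d\ge0}\rho^d\log\Big(2+\frac{3L^d}\delta\Big)=O\Big(mn\Big[\log\frac2\delta+\rho\log L\Big]\Big). \tag{11}$$
Since $\rho=O(h/\log n)$, the leading terms in Lemma 3 sum to (10).

There are at most $n^{1/20}$ patterns, and $D\le n^{1/20}$. So the other terms in Lemma 3 sum to $o(mn/\log n)$. Forming the $y_\lambda$, combining the results, and applying $XY^T$ cost $O(mn^{1/10})$. ∎

It remains to build the $\Gamma_\lambda$. Most entries of $R'$ are small, although they are differences of large numbers. We therefore compute them modulo
$$M=T^2/\delta,$$
which needs few bits, and repair the exceptions afterwards.

**Proposition 6.** *Given $A$, $X$, $Y$, the rounded terms and $R'\bmod M$, the matrix $R'$ can be recovered in expected time $O(mn)$, with failure probability $O(1/n)$.*

The proof is in Appendix B.

**Theorem 1.** *Given a first pass satisfying (8), one further pass builds a surrogate that satisfies (9) and supports the products (10), with probability $1-O(1/n)$. The expected construction time is*
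$$O\Big(mn\Big[1+\frac{hb}{\log n}\Big]\Big),\qquad b=\log\frac1\delta+(\log\log n)^2. \tag{12}$$

*Proof.* All tiles use the same programs of additions. Modulo $2^{O(b)}$, we can place the corresponding registers of $\Theta(\lceil\log n/b\rceil)$ tiles in $O(1)$ words, separated by guard bits. An addition and a mask then execute one instruction for all of these tiles. Packing and unpacking cost $O(1)$ per input and output. By Proposition 2, we can thus apply $Z_1$ or $Z_1^T$ to all tiles, modulo $2^{O(b)}$, within the time (12).

*Computing $C$.* The linear forms in $X_I$ and $Y_J$ cost $O(mn^{1/10})$. The vectors $f_{IJ}$, the exact terms and the rounded terms then cost $O(mn)$. A multiple of $T^{-2}$ modulo $M$ occupies $\log(MT^2)=O(b)$ bits, so the packed program and (3) give $R'\bmod M$. Proposition 6 recovers $R'$, and rounding gives $C$.

*Computing the $\Gamma_\lambda$.* Split $C$ into its entries of magnitude at most $M$ and the rest. On the first part, the outputs of $Z_1^T$ have magnitude at most $TM$. The packed program modulo $4TM$ therefore determines them exactly.

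By Proposition 4, the second part has $O(mn/T^4)$ nonzero entries. Each affects at most $T$ outputs and is added directly. Finally, apply $Z_2^T$ without packing and preprocess as in Lemma 3. Both steps cost $O(mn)$.

All of this can be done for one strip of $N_1$ rows at a time, since a strip contains more than $\log n$ tiles. Hence one pass suffices. ∎

We can now prove the main results.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for $1\le k\le\ell\le n^c$ and $n^{-c}\le\varepsilon\le1$. With probability at least $0.9$, Algorithm 1 returns $\hat A$ of rank at most $k$ with*
$$\|A-\hat A\|_2\le\sigma_{k+1}+\varepsilon\sigma_{\ell+1}+u,$$
$$|\sigma_j(\hat A)-\sigma_j|\le\varepsilon\sigma_{\ell+1}+u,\qquad j\le k,$$
*and, if $\ell\ge2k$,*
$$\|A-\hat A\|_F\le(1+\varepsilon)\|A-A_k\|_F+u.$$
*It reads $A$ twice, stores $O(mn[\log(2/\varepsilon)+\chi])$ bits, and runs in time*
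$$O\Big(\frac{mn}{\sqrt\varepsilon}\Big[\log\frac2\varepsilon+\chi\Big]\Big),\qquad\chi=\frac{(\log\log n)^2\log\ell}{\log n}. \tag{13}$$

*Proof.* Put $\varepsilon'=\varepsilon/16$. By (9), a suitable $\delta=\Theta(\varepsilon)$ gives
$$\|A-\widetilde A\|_2\le\varepsilon'(\sigma_{\ell+1}+u),\qquad\|A-\widetilde A\|_F\le\varepsilon'(\|A-A_k\|_F+u).$$
Here we used $\|A-A_\ell\|_F\le\sqrt n\,\sigma_{\ell+1}$ and $\|\cdot\|_F\le\sqrt n\,\|\cdot\|_2$.

By Proposition 5, Lemma 1 applies to $\widetilde A$ with accuracy $\varepsilon'$ and $q=O(\varepsilon^{-1/2}\log n)$. Singular values change by at most $\|A-\widetilde A\|_2$, and the optimal rank-$k$ Frobenius error changes by at most $\|A-\widetilde A\|_F$. The three error bounds follow from the triangle inequality and Remark 1.

The exact Krylov blocks have entries of $O(q\log n)$ bits. Split each entry into $O(q)$ short digits and treat the digits as separate columns. Each multiplication in step 4 is then a single product with $O(q\ell)$ short vectors. It suffices to take
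$$h=O\big(\log(\ell\varepsilon^{-1}\log n)\big),$$
which is at most $L/19$ when $c$ is small. For this choice,
$$\frac{h(\log\log n)^2}{\log n}=O\Big(\log\frac2\varepsilon+\chi\Big).$$
The construction (12) and the $O(q)$ products (10) therefore fit within (13). The storage bound follows from (11), because the strips, tables and thin matrices take $o(mn)$ bits.

Stop the algorithm if it exceeds a sufficiently large constant times these bounds. By Markov's inequality, this adds at most $0.01$ to the failure probability. The total is at most $0.06+O(1/n)$. ∎

**Remark 2.** For fixed $\varepsilon$ and $\ell=2k\le2n^{1/(\log\log n)^2}$, the time is $O(mn)$. This is optimal. The spectral bound forces an algorithm to distinguish the zero matrix from a matrix with a single unit entry in a random position.

**Theorem 3.** *Fix $\gamma\in(0,1)$, let $k\le n^c$, and assume (6). In time*
$$O(mn\log(k\log n))$$
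*one can compute, with probability at least $0.9$, a factored matrix $\hat A$ of rank at most $k$ and a pair $\Pi$ such that*
$$\|\hat A-A_k\|_2\le u,\qquad d(\Pi,\Pi(A))\le u.$$

*Proof.* Choose a negative power $\zeta$ of $n$ with $10\zeta(1+n^{2a})\le u$, noting that $\|A\|_2\le n^{2a}$. Let $S$ be least with $\kappa_S\le\zeta$. Then $2^S=O(\log n)$.

Run the first pass with $\ell=k$, and take $h=O(\log(2k))$. For each $s\le S$, build a surrogate with $\delta=\Theta(\gamma\kappa_s)$. By (6) and (9), these can be chosen to satisfy the hypothesis of Lemma 2. By (12), their total expected cost is
$$O\Big(mn\sum_{s\le S}\Big[1+\frac{h(2^s+(\log\log n)^2)}{\log n}\Big]\Big)=O(mn(S+h)).$$

To obtain a starting pair, run $O(\log n)$ steps of subspace iteration on $\widetilde A_0$ from $\Omega$. By Proposition 5, the initial tangent is at most $300nk^2$. Since this is polynomial in $n$, short bases suffice, and the result is within $1/8$ of $\Pi(\widetilde A_0)$. By (7), it is within $1/4$ of $\Pi(\widetilde A_S)$.

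Call Refine$(S,0,\Pi)$. Lemma 2 and (7) give $d(\Pi,\Pi(A))\le4\zeta$. Hence
$$\|\widetilde A_SQ-A_k\|_2\le\|\widetilde A_S-A\|_2+4\zeta\|A\|_2\le u/2.$$
Return $\widetilde A_SQ$ with its factors rounded.

The surrogate $\widetilde A_s$ takes part in $O(2^{S-s})$ block products, including those of the initialization. By (10), their total cost is
$$O\Big(\frac{mn}{\log n}\sum_{s\le S}2^{S-s}(2^s+\log\log n)\Big)=O(mn\log\log n).$$
All remaining work consists of small computations. We impose a time limit as in Theorem 2, and the failure probability is at most $0.06+O(S/n)$. ∎

## V. Conclusion

For dense matrices, an approximation within any fixed factor $1+\varepsilon$ of the truncated SVD can be computed in two passes and linear time, for all ranks up to $n^{1/(\log\log n)^2}$. With a constant gap, working precision costs a factor $O(\log(k\log n))$ more than reading the data.

These results are asymptotic. The exponent $c$ is small and the tiles are large, so we make no claim about practical running times and report no experiments. We have not removed the factor $(\log\log n)^2$ at polynomial rank, nor the factor $\varepsilon^{-1/2}$ in the absence of a gap.

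## Appendix A: Proof of Propositions 1 and 2

*Proof of Proposition 1.* Write two vectors of $\mathbb R^7$ as $(x,p)$ and $(y,q)$, with $x,y\in\mathbb R^3$ and $p,q\in\mathbb R^{2\times2}$. Extend $p$ to a $3\times3$ matrix $\hat p$ with zero third column and zero column sums. Extend $q$ to $\hat q$ with zero third row and zero row sums. Define ten products of linear forms:
$$\pi_{ij}=(x_i+\hat p_{ij})(y_j+\hat q_{ij}),\qquad\pi_*=-\Big(\sum_ix_i\Big)\Big(\sum_jy_j\Big).$$
The mixed terms cancel in their sum, which is $\langle p,q\rangle$. Put $\phi_{ij}=\pi_{ij}$ and $\phi_*=\langle p,q\rangle$. As bilinear forms on $(\mathbb R^7)^{\otimes L}$,
$$\bigotimes_t\phi_{\omega_t}=\sum_{\lambda\preceq\omega}\bigotimes_t\pi_{\lambda_t}. \tag{14}$$

For each set $\mathcal S$ of $h$ positions, consider the summand of $(\mathbb R^3\oplus\mathbb R^4)^{\otimes L}$ that has $\mathbb R^4$ exactly on $\mathcal S$. Its elements are $3^{L-h}\times4^h$ matrices. In the first argument of (14), fill this summand with the rows of $X$ indexed by $\mathcal S$. In the second argument, fill it with $Y$. Set all other summands to zero.

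Let $\omega$ have star set $\mathcal S$, of size $h$. The form $\phi_*$ vanishes if either argument lies in $\mathbb R^3$. Hence only the summand $\mathcal S$ of each argument contributes to the left side of (14), and its value is $(XY^T)_\omega$.

Each product on the right is a linear form in $X$ times a linear form in $Y$. Their coefficients are integers bounded by $1$ and $\binom Lh$, respectively. ∎

*Proof of Proposition 2.* Keep one register for each pattern, initialized with the input. For $t=1,\dots,L$, and each pattern $\omega$ with $\omega_t=*$, add to register $\omega$ the nine registers obtained by replacing that star with a letter. This is Yates's algorithm.

After round $t$, register $\omega$ holds the sum of the inputs over all patterns obtained by replacing any of its stars in positions at most $t$. Thus the registers of order zero finally hold the product with $Z$.

Every instruction has a source of some order $d+1$ and a target of order $d$. A register is the target of at most $9h\le L$ instructions and the source of at most $L$. By (1), there are at most $18hW_0$ instructions.

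Call a register *deep* if its order is at least $d_0=\lceil\log L\rceil$, and *shallow* otherwise. There are at most $2W_0/L$ deep registers, so at most $2W_0$ instructions have a deep source. Deep registers never depend on shallow ones.

Let $Z_2$ output the initial values of the shallow registers and the values carried by instructions from deep to shallow registers. Let $Z_1$ perform the additions into shallow registers. Then $Z=Z_1Z_2$, with the stated dimensions and costs. Running the programs backwards, with sources and targets exchanged, applies the transposes.

An entry of $Z_1$ counts chains of at most $d_0$ instructions. Its row and column sums are therefore at most $\sum_{d\le d_0}L^d\le T$. Finally, $Z$ is a zero-one matrix, and $Z_2$ is a nonnegative integer matrix with no zero row. So no entry of $Z_1$ exceeds one. ∎

The coefficients, the programs and the nonzero positions of $Z_1$ are the same for all tiles. They can be listed once, in time $O(n)$.

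## Appendix B: Proof of Proposition 6

Write $R'=R''+M\Phi$, where $R''$ is the known residue with entries in $[-M/2,M/2)$ and $\Phi$ is an integer matrix. If $\Phi_{ij}\ne0$, then $|R_{ij}/\Delta|\ge M/4$. By (8), $\Phi$ has $O(mn/T^4)$ nonzero entries. Any single entry can be evaluated from (3) in time $O(T)$. The task is to locate the nonzero ones.

*Bucket sums.* Let $g$ be the least power of two with $g\ge n/T$, and let $p=\lceil a\rceil+4$. Draw $p$ independent uniform maps from the columns to $g$ buckets. By the Chernoff bound, all buckets have at most $2T$ columns, except with probability $pg\,e^{-T/3}$. We abort in the exceptional case.

Let $\Xi$ be the $n\times pg$ incidence matrix of columns and buckets, and compute
$$R\Xi=A\Xi-X(\Xi^TY)^T$$
exactly. The first product costs $O(mn)$. By Propositions 1 and 2, the second costs $O(hmn/T+mn^{1/10})=O(mn)$.

By Proposition 4, each entry of $(R/\Delta-R'')\Xi$ is within $2$ of the corresponding entry of $M\Phi\Xi$. Since $M>4$, rounding gives $\Phi\Xi$ exactly.

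*Rows with many nonzero entries.* In each row of $\Phi$, evaluate $T^2$ independent uniform positions. If any of them is nonzero, evaluate the whole row. A row with more than $g/100$ nonzero entries escapes this test with probability at most $e^{-T/100}$. For a row with $z$ nonzero entries, the expected cost is
$$O\big(T^3+(T^2z/n)\,nT\big)=O((1+z)T^3).$$

*The remaining rows.* While some bucket has a nonzero sum, evaluate all its entries. Subtract each newly found nonzero entry from its $p$ bucket sums. Each step costs $O(T^2)$ and finds at least one new entry. Including the initial scan of the buckets, the total expected time over all rows is
$$O\big(mpg+mT^3+T^3\cdot mn/T^4\big)=O(mn).$$

When this process stops, no undiscovered nonzero entry is the only such entry in any of its buckets. Consider a fixed set of $j\ge2$ columns. If none is alone under a given map, at least $j/2$ of them land in an already occupied bucket. This has probability at most $2^j(j/g)^{j/2}=(4j/g)^{j/2}$.

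The maps are independent of $\Phi$. Hence a row with at most $g/100$ nonzero entries is decoded incorrectly with probability at most
$$\sum_{2\le j\le g/100}\Big(\frac{eg}{100j}\Big)^j\Big(\frac{4j}g\Big)^{pj/2}
=\sum_{2\le j\le g/100}\Big(\frac e{25}\Big)^j\Big(\frac{4j}g\Big)^{(p/2-1)j}\le\Big(\frac8g\Big)^{p-2}.$$
The last step uses that $(4j/g)^j$ decreases on this range. Since $g=n^{1-o(1)}$ and $p-2\ge a+2$, a union bound over the $O(n^a)$ rows gives failure probability $O(1/n)$. ∎
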